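# Mixed M-Estimators of Coherent Risk Measures: Characterization and Approximation

Claude

*Autonomous unpublished manuscript*

We determine which real valued law invariant coherent risk measures on $L_p$, $1\le p<\infty$, can be computed from finitely many scalar M-functionals. The losses are convex in the parameter, with attained minimum, and are measurable and locally bounded in the observation. The rule that combines the minimizers is arbitrary. We prove that $r$ such functionals suffice if and only if the risk measure is a maximum of linear combinations of at most $r$ fixed expectiles, with weights in an explicit polytope. This carries the known characterization of expectiles from one functional to any finite number. In particular, no finite number suffices for Average Value-at-Risk, or for any spectral risk measure other than the mean. For approximation the answer is the opposite. Under a bound on a central moment of order greater than $p$, every real valued law invariant coherent risk measure on $L_p$ is a uniform limit of signed mixtures of M-functionals with piecewise linear error functions. The corresponding regression estimators are computed by linear programming.

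*Key words:* Average Value-at-Risk, expectiles, M-estimators, mixed quantile regression, law invariant risk measures, elicitation complexity

## 1. Introduction

A risk manager who wants to know how an asset responds to market conditions will usually run a regression. Least squares gives a conditional mean, and quantile regression gives a conditional quantile. When the quantity of interest has no loss function of its own, a common remedy is to fit several other quantities and combine them. A variance is recovered exactly from two moments, while a tail average is often replaced by an average of a few quantiles. This paper asks which risk measures can be reached in this way.

We work on a nonatomic probability space and fix $p\in[1,\infty)$. A risk measure $\rho:L_p\to\mathbb R$ is *coherent* (Artzner et al. 1999) if it has the following properties.

(A1) *Monotonicity:* $\rho(Y)\le\rho(\tilde Y)$ whenever $Y\le \tilde Y$ a.s.

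(A2) *Convexity:* $\rho$ is a convex function on $L_p$.

(A3) *Translation equivariance:* $\rho(Y+b)=\rho(Y)+b$ for $b\in\mathbb R$.

(A4) *Positive homogeneity:* $\rho(aY)=a\rho(Y)$ for $a\ge0$.

It is *law invariant* if it depends only on the distribution function $F$ of $Y$, and we then also write $\rho(F)$. Every law invariant coherent $\rho$ has a representation

$$\rho(F)=\max_{\sigma\in\Upsilon}\int_0^1\sigma(u)F^{-1}(u)\,du, \tag{1}$$

where $\Upsilon$ is a weakly* compact subset of $L_p(0,1)^*$ consisting of nonnegative nondecreasing functions with integral one (Kusuoka 2001, Shapiro 2013). Thus $\rho$ is Lipschitz in the Wasserstein distance $W_p$. It is called *spectral* if $\Upsilon$ can be taken to be a singleton. The main spectral example is the Average Value-at-Risk

$$\mathsf{AV@R}_\alpha(Y)=\frac1{1-\alpha}\int_\alpha^1\mathsf{V@R}_u(Y)\,du,\qquad \mathsf{V@R}_u(Y):=F^{-1}(u).$$

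We also need the *expectile* $e_\tau(Y)$ of level $\tau\in(0,1)$ (Newey and Powell 1987). It is the root $\theta$ of

$$\mathbb E[\phi_\tau(Y-\theta)]=0,\qquad \phi_\tau(t):=\tau[t]_+-(1-\tau)[-t]_+ . \tag{2}$$

Expectiles minimize an asymmetric squared error. They are $W_1$-Lipschitz, satisfy $e_\tau(Y)=-e_{1-\tau}(-Y)$, and are coherent for $\tau\ge1/2$ (Bellini et al. 2014). The mean is $e_{1/2}$.

Chun, Shapiro and Uryasev (2012) studied the estimation of conditional risk in the model

$$Y=\beta_0^*+\boldsymbol\beta^{*\top}\boldsymbol X+\varepsilon, \tag{3}$$

with $\varepsilon$ independent of $\boldsymbol X$. Here $\rho(Y|\boldsymbol x)=\beta_0^*+\boldsymbol\beta^{*\top}\boldsymbol x+\rho(\varepsilon)$. No single M-estimator produces $\mathsf{AV@R}_\alpha$ (Weber 2006, Gneiting 2011). They therefore used linear combinations of M-estimators, a construction of Rockafellar et al. (2008). They obtained approximations for spectral measures and remarked that the method appeared restrictive for general ones. A similar replacement of $\mathsf{AV@R}_\alpha$ by several quantiles is used in backtesting (Emmer et al. 2015).

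The case of one functional is well understood. Expectiles are the only law invariant coherent risk measures that are *elicitable*, that is, minimizers of an expected loss (Weber 2006, Bellini and Bignozzi 2015, Ziegel 2016, Delbaen et al. 2016). Lambert et al. (2008) proposed counting the separately elicitable statistics needed to recover a given one. Later work has mostly allowed a joint loss for a vector of parameters. In that setting two parameters suffice for $\mathsf{AV@R}_\alpha$ (Fissler and Ziegel 2016, Frongillo and Kash 2021). Fissler and Ziegel put forward $(\mathsf{V@R}_\alpha,\mathsf{AV@R}_\alpha)$ as an elicitable vector that is not a bijective image of a vector with elicitable components. We know of no description, for any $r\ge2$, of the coherent risk measures obtainable from $r$ separate M-functionals.

We give that description for every $r$, for convex losses as defined in Section 2. Neither smoothness nor equivariance is required of the losses, and nothing is required of the combining rule. We then show that, under a moment bound, the restriction disappears as soon as a positive error is tolerated.

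Section 2 states the characterization and its consequences. Section 3 treats approximation and the resulting regression estimators, and Section 4 concludes. The main part of the proof of the characterization is in Appendices A–C.

## 2. Exact Estimation Procedures

By a *loss* we mean a function $h:\mathbb R^2\to\mathbb R$ with two properties:

- for every $\theta$, the function $h(\cdot,\theta)$ is Borel and bounded on bounded sets;
- for every $y$, the function $h(y,\cdot)$ is convex and attains its minimum.

Its *M-functional* is the set

$$S(F):=\arg\min_{\theta\in\mathbb R}\mathbb E_F[h(Y,\theta)].$$

This covers the error functions $h(y,\theta)=\psi(y-\theta)$ of robust regression. It also covers moments, exceedance probabilities and ratios of expectations.

We say that $\rho$ is *determined by* $S_1,\dots,S_r$ if

$$S_j(F)=S_j(\tilde F),\ j=1,\dots,r\quad\Longrightarrow\quad\rho(F)=\rho(\tilde F) \tag{4}$$

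for all $F,\tilde F$ having bounded densities with bounded support. For a finite set $\mathcal T\subset(0,1)$, define the polytope

$$\Lambda(\mathcal T):=\Big\{\lambda\in\mathbb R^{\mathcal T}:\ \sum_\tau\lambda_\tau=1,\ \ (2\tau-1)\lambda_\tau\ge0\ \ \forall\tau,\ \ \sum_\tau\frac{2\tau-1}{\tau}\lambda_\tau\le1\Big\}.$$

THEOREM 1. *Let $\rho:L_p\to\mathbb R$, $1\le p<\infty$, be law invariant and coherent, and let $r\ge1$. The following are equivalent.*

*(i) $\rho$ is determined by $r$ M-functionals.*

*(ii) There are a set $\mathcal T\subset(0,1)$ of at most $r$ levels and a nonempty compact set $K\subset\Lambda(\mathcal T)$ such that*

$$\rho(Y)=\max_{\lambda\in K}\sum_{\tau\in\mathcal T}\lambda_\tau e_\tau(Y),\qquad Y\in L_p. \tag{5}$$

*Moreover, every function of the form (5) is a law invariant coherent risk measure.*

*Proof* The implication (i)⇒(ii) is proved in the appendices. Its converse holds because expectiles are M-functionals.

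For the last assertion let $\lambda\in\Lambda(\mathcal T)$. Each term $\lambda_\tau e_\tau$ is convex and positively homogeneous, and the sum satisfies (A3). By (2),

$$e_\tau-\mathbb E[Y]=\frac{2\tau-1}{\tau}\,\mathbb E[e_\tau-Y]_+=\frac{2\tau-1}{1-\tau}\,\mathbb E[Y-e_\tau]_+ . \tag{6}$$

With $\kappa_\tau:=(2\tau-1)\lambda_\tau/\tau$ this gives

$$\sum_\tau\lambda_\tau e_\tau(Y)=\Big(1-\sum_\tau\kappa_\tau\Big)\mathbb E[Y]+\sum_\tau\kappa_\tau\,\mathbb E\big[\max\{Y,e_\tau(Y)\}\big]. \tag{7}$$

The right side is a convex combination of monotone functionals. Taking a maximum preserves (A1)–(A4). □

COROLLARY 1. *(a) A risk measure of the form (5) is strictly monotone: $\rho(Y)<\rho(\tilde Y)$ if $Y\le\tilde Y$ and $\Pr(Y<\tilde Y)>0$.*

*(b) The mean is the only spectral risk measure on $L_p$ determined by finitely many M-functionals. In particular, no finite family determines $\mathsf{AV@R}_\alpha$, $\alpha\in(0,1)$.*

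*(c) If $\lambda\in\Lambda(\mathcal T)$ has no zero coordinate, then the least number of M-functionals that determine $\sum_\tau\lambda_\tau e_\tau$ is $|\mathcal T|$.*

*Proof* (a) Since $\phi_\tau$ is strictly increasing, $e_\tau(Y)<e_\tau(\tilde Y)$. Also $\Pr(Y\le e_\tau(Y))>0$, so every expectation in (7) increases strictly. Apply this to a $\lambda$ that attains the maximum at $Y$.

(b) Consider uniform distributions on points $y_1<\dots<y_n$, with $n\ge3$. A spectral $\rho$ is linear on this open cone. Choose $\lambda$ attaining the maximum in (5) at one point of the cone. The convex function $\sum\lambda_\tau e_\tau-\rho$ has an interior maximum equal to zero, so it vanishes on the cone. Hence each convex term $\lambda_\tau e_\tau$ is affine there.

The ratio of $\partial e_\tau/\partial y_2$ to $\partial e_\tau/\partial y_1$ is $1$ when $y_2<e_\tau$ and $\tau/(1-\tau)$ when $y_2>e_\tau$. Both cases occur in the cone, so $\lambda_\tau=0$ for $\tau\neq1/2$. Thus $\rho$ equals the mean on a $W_p$-dense set of distributions.

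(c) Suppose that the mixture has a representation (5) with a set $\mathcal T'$ of levels. At one of the distributions $F_f$ of Appendix A, a maximizing mixture touches it from below. The two mixtures then have the same influence function, given by (15). The functions in (15) are linearly independent, so $\mathcal T\subset\mathcal T'$. □

**Remark 1.** Convexity of the loss can be replaced by an oriented identification function in the sense of Steinwart et al. (2014). Let $T$ be a statistic on the distributions with bounded support whose range is an open interval. After a change of scale the range is $\mathbb R$. Suppose that $\mathbb E_F[V_\theta(Y)]$ always has the sign of $T(F)-\theta$, where each $V_\theta$ is Borel and locally bounded. Then $T$ is an M-functional.

Indeed, each $V_\theta$ takes both signs. For $\theta<\theta'$, the convex hull of the points $(V_\theta(y),V_{\theta'}(y))$ misses the quadrant $\{x_1\le0\le x_2\}$. By separation, $\{c>0:V_\theta\ge cV_{\theta'}\}$ is nonempty, and it is compact. Multiplying such constants along finite increasing sequences and applying Tychonoff's theorem gives $c(\theta)>0$, with $c(0)=1$, such that $c(\theta)V_\theta$ is nonincreasing in $\theta$. Take $h(y,\theta)=-\int_0^\theta c(t)V_t(y)\,dt$. Convexifications of this kind are due to Finocchiaro and Frongillo (2018) and Barczy and Páles (2024).

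**Remark 2.** The proof of (i)⇒(ii) runs as follows. The influence function of $\rho$ is a linear combination of the $r$ estimating functions. By (A3) and (A4), it is also a combination of their images under any change of location and scale. A geometric lemma restricts the linear relations that can result, and leaves only polynomials and two-sided power functions (Appendix B). Coherence then forces the powers to be one and the polynomials to be affine. Appendix C turns this local information into (5).

## 3. Approximate Estimation Procedures

### 3.1. Mixed Quantile Approximation of General Risk Measures

Let $\psi^\alpha(t):=\alpha[t]_++(1-\alpha)[-t]_+$, $\alpha\in(0,1)$, be the error function of quantile regression. Consider the piecewise linear convex functions

$$\psi(t)=\frac1n\sum_{i=1}^n\psi^\alpha(t+a_i),\qquad a_1,\dots,a_n\in\mathbb R. \tag{8}$$

The minimizers of $\mathbb E[\psi(Y-\theta)]$ are the $\alpha$-quantiles of $Y+Z$, where $Z$ is independent of $Y$ and is drawn uniformly from the list $a_1,\dots,a_n$. Allowing these shifts takes mixed quantiles beyond the spectral class.

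THEOREM 2. *Let $\rho:L_p\to\mathbb R$ be law invariant, Lipschitz and translation equivariant, as is every law invariant coherent risk measure. Let $p'>p$, $C<\infty$ and $\delta>0$. There are functions $\psi_1,\dots,\psi_r$ of the form (8) and real weights $\lambda_j$ with sum one such that*

$$\Big|\rho(Y)-\sum_{j=1}^r\lambda_js_j\Big|\le\delta$$

*for every $Y$ with $\mathbb E|Y-\mathbb EY|^{p'}\le C$ and every choice of $s_j\in\arg\min_\theta\mathbb E[\psi_j(Y-\theta)]$.*

*Proof* By translation equivariance we may assume $\mathbb E|Y|^{p'}\le C$. All approximations below are uniform over this class.

Let $H(y_1,\dots,y_n)$ be the value of $\rho$ at the empirical distribution of $y_1,\dots,y_n$. Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with empirical distribution $\hat F_n$. Under the moment bound, $\mathbb E[W_p(\hat F_n,F)]\to0$ uniformly (Fournier and Guillin 2015, Theorem 1). It therefore suffices to approximate $\mathbb E[H(Y_1,\dots,Y_n)]$ for a fixed $n\ge2$.

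Write $H(y)=y_n+H_0(x)$, where $x_i:=y_i-y_n$ for $i<n$. The function $H_0$ is Lipschitz. Put $\omega(x):=(1+\|x\|)^{p'}$ and

$$H^a(x):=\max\{x_1+a_1,\dots,x_{n-1}+a_{n-1},a_n\},\qquad a\in\mathbb R^n.$$

The functions $H^a/\omega$ span a dense subspace of $C_0(\mathbb R^{n-1})$, by a duality argument of the type used by Cybenko (1989). Suppose that a finite signed measure $\nu$ annihilates all of them. Differentiating from the right in $a_n$ shows that $\omega^{-1}\nu$ vanishes on every orthant $\{x_i\le a_n-a_i,\ i<n\}$. Hence $\nu=0$.

Now $H_0/\omega\in C_0(\mathbb R^{n-1})$, and the expectation of $\omega$ is bounded over our class. Thus $\mathbb E[H]$ is approximated by linear combinations, with coefficients of sum one, of $\mathbb E[Y]$ and the functionals $\mathbb E[\max_i(Y_i+a_i)]$.

For nonempty $A\subset\{1,\dots,n\}$, let $Z_A$ be independent of $Y$ and drawn uniformly from $(a_i)_{i\in A}$. Let $F_A$ be the distribution function of $Y+Z_A$. The polarization identity gives

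$$\prod_{i=1}^nF(t-a_i)=\sum_Ac_AF_A(t)^n,\qquad c_A:=\frac{(-1)^{n-|A|}|A|^n}{n!}.$$

Letting $t\to\infty$ shows that $\sum_Ac_A=1$. Taking means of the distributions on both sides yields

$$\mathbb E\big[\max_i(Y_i+a_i)\big]=\sum_Ac_A\int_0^1\mathsf{V@R}_{u^{1/n}}(Y+Z_A)\,du.$$

Also $\mathbb E[Y]=\int_0^1\mathsf{V@R}_u(Y)\,du$.

Each integrand $Q$ is the quantile function of a distribution with bounded moment of order $p'$. So $Q$ is nondecreasing and $|Q(u)|\le C'(u(1-u))^{-1/p'}$. The midpoint rule with $k$ cells therefore has error $O(k^{1/p'-1})$: the oscillations over the inner cells telescope, and the two end cells are controlled by the bound on $Q$. This holds for any choice of values in $[Q(u),Q(u+)]$ at the nodes. These intervals are exactly the sets of minimizers for functions of the form (8). □

### 3.2. Large Sample Behavior of the Mixed Estimator

Let $(Y_i,\boldsymbol X_i)$, $i=1,\dots,N$, be iid observations from (3), and take $\psi_j,\lambda_j$ from Theorem 2.

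**Mixed estimator of $\rho(Y|\boldsymbol x)$**

The estimator is $\sum_j\lambda_j\hat\eta_j+\hat{\boldsymbol\beta}^\top\boldsymbol x$, where $(\hat{\boldsymbol\eta},\hat{\boldsymbol\beta})$ solves

$$\operatorname*{Min}_{\boldsymbol\eta,\boldsymbol\beta}\ \frac1N\sum_{i=1}^N\sum_{j=1}^r\psi_j(Y_i-\eta_j-\boldsymbol\beta^\top\boldsymbol X_i). \tag{9}$$

This is the mixed estimator of Chun et al. (2012) with new error functions. Problem (9) can be written as a linear program, and the possibly negative weights do not enter it.

PROPOSITION 1. *Suppose that $\varepsilon$ has a strictly increasing distribution function and $\mathbb E|\varepsilon-\mathbb E\varepsilon|^{p'}\le C$. Suppose also that $\boldsymbol X$ is integrable and is not concentrated on an affine hyperplane. Then w.p.1, for every $\boldsymbol x$, the mixed estimator converges to a limit within $\delta$ of $\rho(Y|\boldsymbol x)$.*

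*Proof* The function $\Psi_j(t):=\mathbb E[\psi_j(\varepsilon-t)]$ has a unique minimizer $s_j$. The expectation of the objective in (9) is

$$\sum_j\mathbb E\big[\Psi_j\big(\eta_j-\beta_0^*+(\boldsymbol\beta-\boldsymbol\beta^*)^\top\boldsymbol X\big)\big].$$

Its unique minimizer is $\boldsymbol\beta=\boldsymbol\beta^*$, $\eta_j=\beta_0^*+s_j$. By the Law of Large Numbers and convexity, the objective converges to its expectation locally uniformly w.p.1, and so its minimizers converge. Apply Theorem 2 to $\varepsilon$. □

## 4. Conclusions

For law invariant coherent risk measures on $L_p$, $p<\infty$, anything that can be computed exactly from $r$ scalar M-functionals can be computed from $r$ expectiles, by mixing and taking a maximum. In contrast, under a moment bound, linear mixing alone approximates every such risk measure. Theorem 1 does not concern joint losses for vector parameters, or procedures in which one loss depends on the result of an earlier fit. It shows that exact M-estimation of $\mathsf{AV@R}_\alpha$ with finitely many parameters must go beyond separate scalar convex fits. Theorem 2 gives no bound on the number of terms or on the size of the weights. Such bounds, and the variances of the resulting estimators, remain to be studied.

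## Appendix A: Estimating Curves and the Influence Function

Throughout the appendices, $\rho$ satisfies condition (i) of Theorem 1 with losses $h_1,\dots,h_r$. Functions of $y$ that agree Lebesgue a.e. are identified. We write $u\parallel v$ when $u$ and $v$ are nonzero and proportional, and $m(F)$ for the mean of $F$. Let $\mathcal G$ be the group of maps $g(y)=ay+b$, $a>0$.

The functions

$$M_n(y):=(1+|y|)^n+\sup\{|h_j(z,\theta)|:\ j\le r,\ |z|\le n(1+|y|),\ \theta\in\mathbb Z,\ |\theta|\le n\}$$

are locally bounded and increase with $n$. By a diagonal choice, there is a probability measure $\mu$ with a continuous positive density $w$ that integrates all of them. Let $\mathcal X\subset L_1(\mu)$ consist of the functions dominated by a multiple of some $M_n$. For $u\in\mathcal X$ we have $u\circ g\in\mathcal X$. The map $g\mapsto u\circ g$ is continuous into $L_1(\mu)$, because it is continuous in $L_1$ on bounded intervals and its tails are dominated locally uniformly in $g$.

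Let $\mathcal C$ be the separable Banach space of continuous functions on $[-\infty,\infty]$, and let $\mathcal U$ be its open cone of strictly positive functions. Put $\langle u,f\rangle:=\int uf\,d\mu$. For $f\in\mathcal U$, let $F_f$ be the distribution $f\mu/\langle1,f\rangle$, and set $R(f):=\rho(F_f)$. The map $f\mapsto F_f$ is $W_p$-continuous and has $W_p$-dense range.

A *curve* is an $L_1(\mu)$-continuous injective map $v$ from an interval into $\mathcal X\setminus\{0\}$ such that

- $v(s)\ge v(s')$ for $s<s'$;
- for each $f\in\mathcal U$, the function $s\mapsto\langle v(s),f\rangle$ takes both signs.

That function is strictly decreasing. Denote its root by $t_v(f)$, and put $v[f]:=v(t_v(f))$. The map $t_v$ is continuous. It is also open, since $f$ can be moved to either side of the hyperplane annihilated by $v[f]$. By uniqueness of the root, distinct parameters in $t_v(\mathcal U)$ give nonproportional values of $v$.

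LEMMA 1. *After decreasing $r$ if necessary, there are curves $v_1,\dots,v_r$ with the following property. For every $g\in\mathcal G$, the maps $v_j^g(s):=v_j(s)\circ g$ are curves, and $R(f)=R(\tilde f)$ whenever $t_{v_j^g}(f)=t_{v_j^g}(\tilde f)$ for all $j$.*

*Proof* For one of the losses $h$, put $V^\pm(\theta):=-\partial_\theta^\pm h(\cdot,\theta)$. These functions lie in $\mathcal X$, being bounded by difference quotients at integers. For absolutely continuous $F$ with bounded support,

$$\theta\in S(F)\iff\int V^-(\theta)\,dF\ge0\ge\int V^+(\theta)\,dF. \tag{10}$$

The union $\mathcal V$ of the line segments joining $V^-(\theta)$ to $V^+(\theta)$ is totally ordered. Hence $u\mapsto-\langle u,1\rangle$ is an isometry from $\mathcal V$ into $\mathbb R$. Its image is the range of the subdifferential of the finite convex function $\theta\mapsto\int h(\cdot,\theta)\,d\mu$, which is an interval. Let $v$ be the inverse map.

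If no member of $\mathcal V$ takes both signs, then by (10) the set $S(F)$ depends only on the null sets of $F$. We discard such losses. Otherwise $0\notin\mathcal V$. Since $h(y,\cdot)$ attains its minimum, $\lim_{\theta\to\infty}V^+(\theta)$ is nonpositive, and it is negative on a set of positive measure. The opposite signs hold as $\theta\to-\infty$. By monotone convergence, $\langle v(s)\circ g,f\rangle$ takes both signs. Continuity of $v^g$ follows by dominated convergence along monotone sequences. Thus $v^g$ is a curve.

Now let $f,\tilde f$ have the same roots $s_j$, and put $u_j:=v_j^g(s_j)$. Choose a basis of the span of the $u_j$, and a dual family of continuous functions with compact support. Add a combination of this family to $f\mathbf 1_{[-n,n]}$ to obtain $f_n$ with $\langle u_j,f_n\rangle=0$ for all $j$. The coefficients tend to zero. So for large $n$, the function $f_n$ is positive on $[-n,n]$ and zero elsewhere. Define $\tilde f_n$ likewise.

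Let $F_n,\tilde F_n$ be the images under $g$ of the normalized measures $f_n\mu,\tilde f_n\mu$. They have the same null sets, and both integrate $v_j(s_j)$ to zero. Every other value of $v_j$ is comparable with $v_j(s_j)$, so its two integrals have the same sign. By (10), all the M-functionals agree at $F_n$ and $\tilde F_n$, including the discarded ones. Apply (4), remove $g$ by (A3) and (A4), and let $n\to\infty$. □

LEMMA 2. *The function $R$ is locally Lipschitz on $\mathcal U$, and the set $\mathcal D$ of its points of Gâteaux differentiability is a dense cone. Moreover:*

*(a) For $f,\tilde f\in\mathcal U$ there are arbitrarily small $\xi\in\mathcal C$ such that almost every point of the segment from $f+\xi$ to $\tilde f+\xi$ lies in $\mathcal D$.*

*(b) For $f\in\mathcal D$ there is an influence function $I_f\in\mathcal X$ with $R'(f)\eta=\langle I_f,\eta\rangle/\langle1,f\rangle$. Its $L_1(\mu)$ norm is locally bounded on $\mathcal U$, it satisfies $\langle I_f,f\rangle=0$, and*

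$$I_f\in\operatorname{span}\{v_1^g[f],\dots,v_r^g[f]\}\quad\text{for every }g\in\mathcal G. \tag{11}$$

*(c) If $f\in\mathcal D$ and $\sigma$ attains the maximum in (1) at $F_f$, then $I_f'=\sigma\circ F_f$. In particular, $I_f$ is convex and nondecreasing, and $\int I_f'\,dF_f=1$.*

*Proof* We have

$$\mathsf{AV@R}_\alpha(F)-m(F)=\inf_t\int\Big(\frac\alpha{1-\alpha}[y-t]_++[t-y]_+\Big)dF(y),$$

with a nonnegative integrand. By (1), $\rho$ is a supremum of averages of the $\mathsf{AV@R}_\alpha$. Therefore $d\tilde F\le c\,dF$ implies $0\le(\rho-m)(\tilde F)\le c\,(\rho-m)(F)$. This gives the local Lipschitz property.

A locally Lipschitz real function on an open subset of a separable Banach space is Gâteaux differentiable outside a set that is null for every nondegenerate Gaussian measure and its translates (Phelps 1978). Such measures charge every ball. This gives density of $\mathcal D$, and (a) follows by Fubini's theorem with $\xi$ Gaussian.

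By Lemma 1, $R'(f)$ vanishes on the common kernel of the $v_j^g[f]$, so it is a linear combination of them. The other claims in (b), and the fact that $\mathcal D$ is a cone, follow from the Lipschitz bound and $R(cf)=R(f)$.

For (c), normalize $\langle1,f\rangle=1$ and take $\chi\in C_c^\infty(\mathbb R)$. The function $f-t\chi'/w$ has distribution function $F_f-t\chi$. With $\Sigma(u):=\int_0^u\sigma$, the integral in (1) changes by $\int[\Sigma(F_f)-\Sigma(F_f-t\chi)]\,dy$. Since $F_f$ is strictly increasing, the derivative at $t=0$ is $\int\sigma(F_f)\chi\,dy$. This minorant of $R$ touches $R$ at $t=0$, so the two derivatives agree. Thus $-\int I_f\chi'\,dy=\int\sigma(F_f)\chi\,dy$. □

## Appendix B: Local Form of the Influence Function

An open interval is *flat* for a curve $v$ if the values of $v$ on it span a finite dimensional space. We call $v$ *flat at* $f$ if $t_v(f)$ lies in a flat interval. We call it *twisted at* $f$ if some neighborhood of $t_v(f)$ contains no flat interval.

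A point $f$ is *regular* for a finite family of curves $u_j$ if each curve is flat or twisted at $f$, and the rank of every subfamily of the $u_j[\cdot]$ is constant near $f$. Regular points form a dense open subset of $\mathcal U$. This is because ranks are lower semicontinuous and the root maps are continuous and open.

The next lemma is an analogue, for merely continuous curves, of the trisecant lemma of algebraic geometry. Its proof uses a zigzag construction familiar from web geometry (Blaschke and Bol 1938).

LEMMA 3. *Let $u_1,\dots,u_n$, $n\ge3$, be curves. Suppose that for all $f$ near $f_0$ the vectors $u_j[f]$ are linearly dependent, while every proper subfamily is independent. Then none of the curves is twisted at $f_0$.*

*Proof* It suffices to treat $u_1$. Write $t_j:=t_{u_j}$. Choose $\eta_1,\eta_2\in\mathcal C$ dual to $u_1[f_0],u_2[f_0]$ and annihilated by $u_j[f_0]$ for $j\ge4$. Let $B$ be a small disc centered at $f_0$ in the plane $f_0+\operatorname{span}\{\eta_1,\eta_2\}$.

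For $j\ge4$, the vector $u_j[\cdot]$ is constant on $B$. The level sets of $t_1,t_2,t_3$ in $B$ are chords. The three chords through $f_0$ have distinct directions, because all coefficients in the linear relation are nonzero. By taking $B$ small, we make every chord of each family as close as we wish in direction to the corresponding chord through $f_0$.

Let $\ell$ be the $t_3$-chord through $f_0$, and let $\ell'$ be a nearby $t_3$-chord on a fixed side of it. Let $B'$ be the closed concentric disc of half the radius. From a point of $\ell\cap B'$, follow its $t_2$-chord to $\ell'$, and then follow a $t_1$-chord back to $\ell$.

By transversality, this step moves along $\ell$ in a direction that depends neither on the point nor on $\ell'$. Its length is comparable to the distance from the point to $\ell'$. That distance has a positive minimum on $\ell\cap B'$, and it tends to zero uniformly as $\ell'\to\ell$. Starting from $f_0$, the iterates therefore leave $B'$ after finitely many steps. As $\ell'\to\ell$, they become dense in a fixed segment $\ell_0\subset\ell$.

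Let $M$ be spanned by $u_1[f_0]$, the two values of $u_3[\cdot]$ on $\ell$ and $\ell'$, and the $u_j[f_0]$ with $j\ge4$. Then $\dim M\le n$. At each $f\in\ell\cup\ell'$, the linear relation shows that $u_1[f]\in M$ if and only if $u_2[f]\in M$. By induction, $u_1[f]\in M$ at all the iterates.

Linear dependence is preserved under limits. Hence any $n+1$ values of $u_1[\cdot]$ on $\ell_0$ are dependent. The interior of $t_1(\ell_0)$ is thus a nonempty flat interval, and $B$ was arbitrarily small. □

LEMMA 4. *Let $f$ be regular for the curves $u_j$, and suppose $\sum_ja_ju_j[f]=0$. Then the sum over the flat curves vanishes. If $u_i$ is twisted at $f$, then all curves with $u_j[f]\parallel u_i[f]$ are twisted at $f$, and the sum over them vanishes.*

*Proof* At a regular point, proportionality of two vectors persists in a neighborhood. Since the root maps are open, the two curves are then both flat or both twisted. Every linear relation is a sum of relations supported on minimal dependent subfamilies. Such a subfamily is either a proportional pair or, by Lemma 3, consists of flat curves. The assertions hold in both cases, and they are preserved under addition of relations. □

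Call a function $\phi$ *carried* if, for all $c$ in a dense open subset of $\mathbb R$, the translate $\phi(\cdot-c)$ is proportional to a value of one of $v_1,\dots,v_r$. Let $\mathcal T_0$ be the set of levels $\tau\ne1/2$ for which $\phi_\tau$ is carried.

PROPOSITION 2. *Every nonempty open subset of $\mathcal U$ contains a ball $O$ such that, for $f\in\mathcal D\cap O$,*

$$I_f\in\operatorname{span}\{\phi_\tau(\cdot-e_\tau(F_f)):\ \tau\in\mathcal T_0\cup\{1/2\}\}. \tag{12}$$

*Proof* **Step 1: Decomposition.** Start with a ball $O$ of regular points for $v_1,\dots,v_r$. Take it so small that all ranks and types are constant on it, and that the flat $v_j[\cdot]$ stay in one finite dimensional space. Let $A$ contain one index from each proportionality class of twisted curves. By (11), for $f\in\mathcal D\cap O$ we can write

$$I_f=P_f+\sum_{j\in A}a_j(f)\,v_j[f], \tag{13}$$

where $P_f$ is a combination of the flat $v_j[f]$.

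If some $a_j$ vanishes at all points of $\mathcal D$ in a smaller ball, pass to that ball and remove $j$ from $A$. We may thus assume that each set $\{a_j\ne0\}$ is dense in $O$. We may also assume that the finite dimensional space $L:=\operatorname{span}\{P_f:f\in\mathcal D\cap O\}$ is unchanged when $O$ is replaced by a smaller ball. Both properties survive further shrinking.

Fix $g\in\mathcal G$, and let $f\in\mathcal D\cap O$ be regular for the $2r$ curves $v_j,v_k^g$. Compare (11) with (13). Lemma 4 gives two facts.

(F) $P_f$ is a combination of those $v_k^g[f]$ whose curves are flat at $f$.

(T) If $a_j(f)\ne0$, then for some $k$ we have $v_j[\tilde f]\parallel v_k^g[\tilde f]$ for all $\tilde f$ near $f$.

**Step 2: The space $L$ consists of polynomials.** Let $\mathcal N$ be the span of the values of the $v_k$ on all their flat intervals. It is a countable union of finite dimensional spaces $\mathcal N_n$. The curves $v_k$ and $v_k^g$ have the same flat intervals. Hence (F) and the choice of $L$ show that $u\circ g\in\mathcal N$ for every $u\in L$ and every $g\in\mathcal G$.

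Fix $u\in L$. By Baire's theorem, one of the closed sets $\{g:u\circ g\in\mathcal N_n\}$ has an interior point. So $\operatorname{span}\{u\circ g:g\in G\}$ is finite dimensional for small neighborhoods $G$ of the identity. As $G$ shrinks, these spans stabilize at a space $M$ containing $u$. This space is invariant under all $g$ near the identity, and hence under the connected group $\mathcal G$.

A finite dimensional translation invariant space of locally integrable functions consists of exponential polynomials with exponents in a finite set (Anselone and Korevaar 1964). Invariance under dilations forces all the exponents to be zero. Thus $L$ consists of polynomials, of degree at most $l$, say.

**Step 3: The twisted terms are powers.** Fix $j\in A$. Shrink $O$ so that the closure $J$ of $t_{v_j}(O)$ is a compact interval in $t_{v_j}(\mathcal U)$. By (T) and openness of the root maps, for every $g$ there are $k$ and a rational $q$ such that $v_k(q)\circ g$ is proportional to a member of $v_j(J)$. For fixed $k$ and $q$, the set of such $g$ is closed. Baire's theorem gives a function $u\in\mathcal X$ such that

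$$u\circ g\parallel v_j(s(g)),\qquad s(g)\in J,$$

for all $g$ near the identity. The parameter $s(g)$ is unique, and by compactness it is continuous in $g$.

The group $\mathcal G$ has dimension two, so $s(\cdot)$ is not injective on any neighborhood of the identity. The closed subgroup $\{g:u\circ g\parallel u\}$ is therefore not discrete. It contains a nontrivial one-parameter subgroup $(g_t)$, and $u\circ g_t=e^{\gamma t}u$ for some real $\gamma$.

If the $g_t$ were translations, $u$ would be a multiple of an exponential. This is impossible, since $u$ annihilates a member of $\mathcal U$ and so takes both signs. Hence the $g_t$ are dilations about a point $c_0$, which we parametrize by the factor $e^t$. Then $|y-c_0|^{-\gamma}u(y)$ is constant on each side of $c_0$, with opposite signs. It follows that $u\parallel\varphi_j(\cdot-c_0)$, where

$$\varphi_j(t):=\tau_j\,t^{\gamma_j}\ \ (t>0),\qquad \varphi_j(t):=-(1-\tau_j)|t|^{\gamma_j}\ \ (t<0).$$

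Here $\tau_j\in(0,1)$, and $\gamma_j:=\gamma\ge0$ by local boundedness.

Along translations, $s(\cdot)$ is continuous and injective. It therefore covers an open subinterval of $J$. After shrinking $O$, we have

$$v_j[f]\parallel\varphi_j(\cdot-c_j(f)),\qquad f\in O,$$

where $c_j$ is the root map of the curve $c\mapsto\varphi_j(\cdot-c)$. Do this for each $j\in A$. We record three consequences.

- The function $\varphi_j$ is not a polynomial, because $v_j$ is twisted. Hence it is not $C^\infty$ near $0$, although it is $C^\infty$ elsewhere.
- We may assume that the $c_j(f)$, $j\in A$, are distinct for all $f\in O$. Indeed, the $v_j[f]$ are pairwise nonproportional, so any one root can be moved while any other is kept fixed.
- Each $\varphi_j$ is carried. Apply (T) with $g(y)=y+b$. For $f$ in a dense open subset of $O$, it shows that $\varphi_j(\cdot-c_j(f)-b)$ is proportional to a value of some $v_k$. Here $b$ is arbitrary and $c_j$ is open.

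**Step 4: The powers equal one.** For $f\in O$, write $c_j=c_j(f)$. The Schwartz distributions

$$1,y,\dots,y^l,\qquad \varphi_j(\cdot-c_j),\qquad \varphi_j'(\cdot-c_j),\qquad j\in A, \tag{14}$$

are linearly independent. To see this, note that a relation would make the combination $a\varphi_j+b\varphi_j'$ appearing in it smooth near $0$. Unless $a=b=0$, this would make $\varphi_j$ smooth there.

Put $\Phi(f):=\big((\langle y^i,f\rangle)_{0\le i\le l},(c_j(f))_{j\in A}\big)$. By the implicit function theorem, $\Phi$ is continuously differentiable, with

$$c_j'(f)\eta=\frac{\langle\varphi_j(\cdot-c_j),\eta\rangle}{\Delta_j(f)},\qquad \Delta_j(f):=\int f(y)w(y)\,d\varphi_j(y-c_j)>0.$$

When $\gamma_j=0$, this Stieltjes integral equals $f(c_j)w(c_j)$. By independence of (14), $\Phi'(f)$ is onto.

We claim that $R=H\circ\Phi$ on $O$ for some function $H$. Let $\Phi(f)=\Phi(\tilde f)$. Then $\Phi$ is constant on the segment from $f$ to $\tilde f$. Integrate the derivative of $R$ along a shifted segment as in Lemma 2(a). By (13), the influence functions there are combinations of the $y^i$ and of translates of the $\varphi_j$. As the shift tends to zero, these functions converge in $L_1(\mu)$, uniformly along the segment, to a linearly independent family that annihilates $\tilde f-f$. The coefficients stay bounded because the norms of the influence functions do. Hence $R(f)=R(\tilde f)$, which proves the claim.

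Now fix $f\in\mathcal D\cap O$ and write $I_f=P_f+\sum_jb_j\varphi_j(\cdot-c_j)$. On a suitable finite dimensional affine subspace through $f$, the map $\Phi$ is a local diffeomorphism. The restriction of $R$ to that subspace is Fréchet differentiable at $f$, since $R$ is locally Lipschitz. So $H$ is differentiable at $\Phi(f)$. By the chain rule, every $\tilde f\in O$ with $\Phi(\tilde f)=\Phi(f)$ lies in $\mathcal D$, and

$$I_{\tilde f}=P_f+\sum_{j\in A}b_j\frac{\Delta_j(f)}{\Delta_j(\tilde f)}\,\varphi_j(\cdot-c_j).$$

Given $j\in A$, choose $f$ with $b_j\neq0$. Choose a small $\chi\in C_c^\infty(\mathbb R)$ that is annihilated by every member of (14) except $\varphi_j'(\cdot-c_j)$, and put $\tilde f:=f+\chi/w$. This changes $\Delta_j$, but it changes neither $\Phi$ nor the other $\Delta_i$. Therefore $I_{\tilde f}-I_f\parallel\varphi_j(\cdot-c_j)$.

By Lemma 2(c), both influence functions are convex and nondecreasing. So they are locally Lipschitz, and they are $O(|y|)$ as $y\to-\infty$. The first property gives $\gamma_j\ge1$ and the second gives $\gamma_j\le1$. Thus $\varphi_j=\phi_{\tau_j}$ with $\tau_j\in\mathcal T_0$, and $c_j(f)=e_{\tau_j}(F_f)$.

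The same growth bound now shows that $P_f$ is affine for every $f\in\mathcal D\cap O$. Since $\langle I_f,f\rangle=0$, it is a multiple of $y-m(F_f)$. This proves (12). □

## Appendix C: Global Representation by Expectiles

LEMMA 5. *There is a set $\mathcal T$ of at most $r$ levels, with $\mathcal T_0\subset\mathcal T\subset\mathcal T_0\cup\{1/2\}$, such that for every $f\in\mathcal D$ the function $I_f$ is a linear combination of the $\phi_\tau(\cdot-e_\tau(F_f))$, $\tau\in\mathcal T$.*

*Proof* Say that $v_k$ *has level $\tau$ at $c$* if one of its values is proportional to $\phi_\tau(\cdot-c)$. Suppose that $v_k$ has two different levels at $c$, at parameters $s<s'$. The two values are comparable, so they have the same sign on each side of $c$. Every value between them then changes sign exactly at $c$. The intervals $(s,s')$ obtained for different $c$ are disjoint, so this happens for only countably many $c$.

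Take any $n$ levels from $\mathcal T_0$. For all $c$ in a dense set $E$, each of them occurs at $c$ on some curve, and no curve has two levels at $c$. Hence $n\le r$, that is, $|\mathcal T_0|\le r$.

*Suppose first that $|\mathcal T_0|=r$.* Each curve then has exactly one level $\tau_k(c)\in\mathcal T_0$ at each $c\in E$, and $\sum_k\tau_k(c)$ does not depend on $c$. Let $a\phi_\tau(\cdot-c)$ and $a'\phi_{\tau'}(\cdot-c')$, $c<c'$, lie on the same curve. Comparability forces $aa'>0$ and $|a|\phi_\tau(\cdot-c)\ge|a'|\phi_{\tau'}(\cdot-c')$. Letting $y\to\pm\infty$ gives

$$|a|\tau\ge|a'|\tau',\qquad |a|(1-\tau)\le|a'|(1-\tau').$$

Thus each $\tau_k(\cdot)$ is nonincreasing. Their sum is constant, so each is constant. The same inequalities then give $a=a'$.

So $v_k$ passes through $a_k\phi_{\tau_k}(\cdot-c)$ for all $c\in E$, with fixed $a_k$ and $\tau_k$. The value $v_k[f]$ lies between the values with $c<e_{\tau_k}(F_f)$ and those with $c>e_{\tau_k}(F_f)$. It therefore equals $a_k\phi_{\tau_k}(\cdot-e_{\tau_k}(F_f))$. By (11) we can take $\mathcal T=\mathcal T_0$.

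*Suppose now that $|\mathcal T_0|<r$.* Put $\mathcal T=\mathcal T_0\cup\{1/2\}$. Given $f\in\mathcal D$, Proposition 2 provides $f_n\in\mathcal D$ that satisfy (12) and converge to $f$. Let $\sigma_n$ attain the maximum in (1) at $F_{f_n}$. By Lemma 2(c), $\sigma_n$ is a step function whose jumps lie among the points $F_{f_n}(e_\tau(F_{f_n}))$, $\tau\in\mathcal T_0$. These points converge to the corresponding points for $f$. A weak* cluster point of $(\sigma_n)$ attains the maximum at $F_f$, and it is a step function with jumps among the limiting points. Lemma 2(c) and $\langle I_f,f\rangle=0$ give (12) for $f$. □

LEMMA 6. *Let $F$ and $\tilde F$ be nondegenerate distributions with finite $p$-th moments. If they have the same mean and the same expectiles $e_\tau$, $\tau\in\mathcal T_0$, then $\rho(F)=\rho(\tilde F)$.*

*Proof* By Lemmas 2(c) and 5, for $f\in\mathcal D$ we have

$$I_f(y)=\text{const}+b_0y+\sum_{\tau\in\mathcal T_0}b_\tau[y-e_\tau(F_f)]_+,$$

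where $b_0,b_\tau\ge0$ and $b_0+\sum_\tau b_\tau\big(1-F_f(e_\tau(F_f))\big)=1$.

Choose $f_n,\tilde f_n\in\mathcal U$ of $\mu$-integral one whose distributions converge in $W_p$ to $F$ and $\tilde F$. By Lemma 2(a), followed by normalization, we may assume that $f_{n,t}:=(1-t)f_n+t\tilde f_n$ lies in $\mathcal D$ for a.e. $t\in[0,1]$. Then

$$R(\tilde f_n)-R(f_n)=\int_0^1\langle I_{f_{n,t}},\tilde f_n-f_n\rangle\,dt.$$

Every mixture of $F$ and $\tilde F$ has the expectiles $e_\tau$. So $e_\tau(F_{f_{n,t}})\to e_\tau$ uniformly in $t$. By nondegeneracy, there is $\epsilon>0$ such that both $F$ and $\tilde F$ give mass greater than $\epsilon$ to each interval $(e_\tau+\epsilon,\infty)$. Hence the coefficients $b_0,b_\tau$ are bounded uniformly in $t$ for large $n$. By (6), the functions $y$ and $[y-e_\tau]_+$ have the same integrals under $F$ and $\tilde F$. The integrand therefore tends to zero uniformly. □

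Enumerate $\mathcal T_0$ as $\tau_1<\dots<\tau_k$. For nonconstant $Y$ put

$$d_i(Y):=\frac{e_{\tau_i}(Y)-\mathbb E[Y]}{2\tau_i-1}=\frac{\mathbb E[Y-e_{\tau_i}(Y)]_+}{1-\tau_i}>0.$$

By Lemma 6, (A3) and (A4), we have $\rho(Y)=\mathbb E[Y]+\Gamma(d(Y))$ for a positively homogeneous function $\Gamma$. If $k=0$, then $\rho$ is the mean and (5) holds. Assume $k\ge1$.

LEMMA 7. *The function $\Gamma$ is defined and convex on an open convex cone $\mathcal O\subset\mathbb R^k$ that contains $d(F_f)$ for every $f\in\mathcal U$.*

*Proof* Let $\mathcal O$ be the set of $d\in(0,\infty)^k$ for which the polygon through

$$(0,0),\ (\tau_1,1/d_1),\ \dots,\ (\tau_k,1/d_k),\ (1,0)$$

is strictly concave at each inner vertex. The condition at vertex $i$ reads

$$d_i<\big(a/d_{i-1}+(1-a)/d_{i+1}\big)^{-1},$$

where $a\in(0,1)$ depends only on $i$ and the levels, and $1/d_0=1/d_{k+1}=0$. For $k=1$ the condition is void. Otherwise its right side is concave in $d$. Thus $\mathcal O$ is an open convex cone.

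Put $t_i:=(2\tau_i-1)d_i$. The affine functions with slope in $(-1,0)$ and positive value at $0$ are exactly the functions $\ell(t)=(1-Bt)/(A+B)$ with $A,B>0$. They satisfy

$$(1-\tau_i)d_i-\ell(t_i)=\frac{d_i\,[A(1-\tau_i)+B\tau_i]-1}{A+B}.$$

Strict concavity of the polygon means that through each inner vertex there is a line $\tau\mapsto A(1-\tau)+B\tau$ lying strictly above all other vertices. Consequently, $d\in\mathcal O$ if and only if through each point $(t_i,(1-\tau_i)d_i)$ there is a line $\ell_i$ of the above kind that lies strictly below the other $k-1$ points.

Let $Y$ have distribution $F_f$, recentered to mean zero. These points then lie on the graph of the strictly convex function $t\mapsto\mathbb E[Y-t]_+$. Its tangents $\ell_i(t)=\mathbb E[(Y-t)\mathbf 1_{\{Y>t_i\}}]$ have the required properties. Hence $d(F_f)\in\mathcal O$.

Conversely, given $d\in\mathcal O$, put

$$\pi(t):=\max\{0,-t,\ell_1(t),\dots,\ell_k(t)\}.$$

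This function is convex and piecewise linear. It equals $-t$ far to the left and $0$ far to the right. Thus $\pi(t)=\mathbb E[Y-t]_+$ for a mean zero $Y$ with finitely many values. Near $t_i$ we have $\pi=\ell_i$, because $(1-\tau_i)d_i>\max\{0,-t_i\}$. It follows that $e_{\tau_i}(Y)=t_i$ and $d(Y)=d$. It also follows that $t_i$ is not a value of $Y$, and that the probabilities $\Pr(Y>t_i)$ are distinct and lie in $(0,1)$.

Let $Z$ be a function of $Y$ that is uniformly close to $Y$. Then $\{Z>e_{\tau_i}(Z)\}=\{Y>t_i\}$, and hence

$$e_{\tau_i}(Z)=\frac{\mathbb E[\omega_iZ]}{\mathbb E[\omega_i]},\qquad\omega_i:=1-\tau_i+(2\tau_i-1)\mathbf 1_{\{Y>t_i\}}.$$

The variables $1,\omega_1,\dots,\omega_k$ are linearly independent. So near $Y$, the map $Z\mapsto d(Z)$ agrees with a linear map onto $\mathbb R^k$. Since $\Gamma(d(Z))=\rho(Z)-\mathbb E[Z]$ is convex in $Z$, the function $\Gamma$ is convex near $d$. A locally convex function on an open convex set is convex. □

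**Completion of the proof of Theorem 1.** Fix $f\in\mathcal D$, and let $\zeta$ be a subgradient of $\Gamma$ on $\mathcal O$ at $d(F_f)$. By homogeneity, $\Gamma(d)\ge\zeta^\top d$ on $\mathcal O$, with equality at $d(F_f)$. Write

$$\mathbb E[Y]+\zeta^\top d(Y)=\sum_{\tau\in\mathcal T_0\cup\{1/2\}}\lambda_\tau e_\tau(Y),\qquad\sum_\tau\lambda_\tau=1.$$

This mixture is at most $\rho$ at every $F_{\tilde f}$, $\tilde f\in\mathcal U$, and hence on all of $L_p$ by density. It equals $\rho$ at $F_f$. The two derivatives at $f$ therefore agree:

$$I_f=\sum_\tau\lambda_\tau\,\frac{\phi_\tau(\cdot-e_\tau(F_f))}{\int\phi_\tau'(y-e_\tau(F_f))\,dF_f(y)}. \tag{15}$$

The expectiles of a nondegenerate distribution increase strictly with the level. So the terms with $\tau\neq1/2$ have kinks at distinct points, and the functions in (15) are linearly independent. By Lemma 5, $\lambda$ is supported on $\mathcal T$. Convexity of $I_f$ gives $(2\tau-1)\lambda_\tau\ge0$.

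Next take $Y=-\mathbf 1_A$ with $\Pr(A)=\epsilon$. By (A1),

$$0\ge\rho(Y)\ge\sum_\tau\lambda_\tau e_\tau(Y)=-\sum_\tau\lambda_\tau\frac{(1-\tau)\epsilon}{(1-\tau)\epsilon+\tau(1-\epsilon)}.$$

Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $\sum_\tau\lambda_\tau(1-\tau)/\tau\ge0$. Since the weights sum to one, this is the last constraint in the definition of $\Lambda(\mathcal T)$. Thus $\lambda\in\Lambda(\mathcal T)$.

Finally, let $K$ be the compact set of all $\lambda\in\Lambda(\mathcal T)$ with $\sum_\tau\lambda_\tau e_\tau\le\rho$ on $L_p$. We have shown that (5) holds at $F_f$ for every $f\in\mathcal D$. These distributions are $W_p$-dense and both sides of (5) are continuous, so (5) holds on $L_p$. □
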